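# Approximating Wasserstein-Stable Permutation-Invariant Functions: Latent Dimension at the Cohn–Elkies Rate and Adaptation to Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepSets summarize a set by averaging $m$ features of its elements. For an $L_F$-Wasserstein-stable target on $[0,1]^D$, a recent theorem achieves error $\tau$ at every set size with $m\le\lceil3\sqrt D L_F/\tau\rceil^D$. Its encoder spends one feature on each cell of a cover of the domain. We improve this theorem in two directions. First, in high dimension we lower the constant $3$ to $1/(2\pi)+\varepsilon$. The resulting latent dimension is smaller than every cover of radius $\tau/L_F$ by a factor of about $2^{0.604D}$, the rate of the Cohn–Elkies bound for sphere packing. Second, we construct one encoder with $\widetilde{\mathcal O}(Dk^{1+6/C^2})$ features whose error on every input is at most $\tau$ plus $\mathcal O(CL_F)$ times the $k$-median cost of that input. The exponent $1+\Theta(1/C^2)$ is optimal for target-independent encoders. Consequently, $\widetilde{\mathcal O}(D\tau^{-d})$ features handle all inputs of intrinsic dimension $d$, even when their supports are unknown and different. All guarantees are independent of the set size.

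## 1 Introduction

Point clouds, bags of instances and scenario samples have no preferred ordering. DeepSets (Zaheer et al., 2017) process such data by pooling a feature map over the elements and decoding the result. The number of pooled features, called the latent dimension, limits what the decoder can know about its input.

For Wasserstein-stable targets, this number need not grow with the set size $N$. Theorem 4.1 of Anonymous (2026), the starting point of this paper, gives

$$m\le\lceil3\sqrt D L_F/\tau\rceil^D \tag{1}$$

by means of a soft histogram on a grid. Better centers improve the constant, but only up to a point. By comparing volumes, every cover of $[0,1]^D$ by balls of radius $\tau/L_F$ has at least

$$\Big(\frac1{\sqrt{2\pi e}}\cdot\frac{\sqrt D L_F}{\tau}\Big)^D \tag{2}$$

members. That paper leaves a better dependence on $D$ open and suggests covering only the support of the data. This requires a common support that is known in advance. Point clouds sampled from different surfaces have no such support, since together they can fill the cube. We therefore ask: *how far below the size of a cover can the latent dimension be?*

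Our contributions are the following.

▷ **Latent dimension at the Cohn–Elkies rate.** In Sec. 4.1, we replace the constant $3$ in (1) by $1/(2\pi)+\varepsilon\approx0.159$ for large $D$. Covers cannot go below $0.241$, and no encoder can go below $0.120$. We also give a closed-form bound on the exponential growth rate when $\tau$ is proportional to $\sqrt D$. Near $\tau=L_F\sqrt{D/8}$, this rate is optimal up to a logarithmic factor, and the latent dimension is an arbitrarily small power of the covering number.

▷ **Adaptation to each input.** In Sec. 4.2, we replace the covering number of the domain by the number of centers needed for the individual input. The encoder does not know these centers, and its size is nearly linear in $D$.

▷ **Optimal price of adaptation.** Also in Sec. 4.2, we show that an approximation factor of order $C$ costs $k^{1+\Theta(1/C^2)}$ features, apart from the factor $D$ and logarithms.

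## 2 Related Work

Exact multiset representation needs $N$ features for scalar elements (Wagstaff et al., 2022), and $2DN+1$ features suffice in general (Dym & Gortler, 2025). Syed et al. (2026) prove lower bounds for universality with vector elements. Under Wasserstein stability, Zhou et al. (2026) obtain logarithmic dependence on $N$. Bounds independent of $N$ are due to Chen & Wang (2023), whose latent dimension is a covering number of the domain, and to Anonymous (2026). We use their soft histograms as a preprocessing step.

**Table 1:** Bounds of the form $(c\sqrt D L_F/\tau)^D$, for large $D$ and small $\tau/(L_F\sqrt D)$.

| Result | Type | Constant $c$ |
|---|---|---|
| Anonymous (2026) | Upper bound | $3$ |
| Any histogram on a cover of radius $\tau/L_F$ | Limit of the method | $\ge1/\sqrt{2\pi e}\approx0.242$ |
| **Theorem 4.1** | **Upper bound** | $1/(2\pi)+\varepsilon\approx\mathbf{0.159}$ |
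| Proposition 4.2 | Lower bound for all encoders | $1/\sqrt{8\pi e}-\varepsilon\approx0.121$ |

Our first construction draws on coding theory. OpenAI (2026) proved that the linear program of Cohn & Elkies (2003) has exponential rate $\sqrt{e/(2\pi)}$, and recovered this rate from a hierarchy of bounds for spherical codes. Alrabiah & Guruswami (2026) bound the size of a binary code by encoding its words as quantum states and applying the pretty good measurement (Hausladen & Wootters, 1994). Salmon (2026a; 2026b) relates this criterion to Delsarte's bound and determines the rate of the latter. We borrow the measurement idea, and our parameters are modeled on the spherical-code hierarchy. Those works bound the size of a separated set. Our task is to transport an arbitrary measure onto any other measure with the same features. We claim no new bound for codes or packings.

Our second construction is closest to sparse recovery in the Earth Mover's Distance. For measures on a planar grid, Indyk & Price (2011) obtain error proportional to the $k$-median cost from nearly $k$ linear measurements. Backurs et al. (2016) give shorter randomized sketches with larger approximation factors. We follow the multiscale strategy of Indyk & Price. The new feature is a guarantee for all inputs at once, with size nearly linear in $D$ and an approximation factor independent of $D$.

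## 3 Problem Setting

### 3.1 Permutation-Invariant Functions

Let $\mathcal K=[0,1]^D$, with Euclidean norm $|\cdot|$. An input $\mathbf x\in\mathcal K^N$ is identified with $\mu_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$. An *encoder* is a continuous map $\phi:\mathcal K\to\mathbb R^m$, and a *decoder* is a continuous map $\rho:\mathbb R^m\to\mathbb R$. The DeepSets output is $\rho(\Phi(\mu_{\mathbf x}))$, where

$$\Phi(\mu)=\int\phi\,d\mu .$$

### 3.2 Wasserstein Stability

For $p=1,2$, let $W_p(\mu,\nu)^p$ be the least value of $\int|x-y|^p\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. The space $\mathcal P(\mathcal K)$ of probability measures is compact in both metrics, and $W_1\le W_2$.

**Assumption 1.** *The target $F:\mathcal P(\mathcal K)\to\mathbb R$ satisfies $|F(\mu)-F(\nu)|\le L_FW_1(\mu,\nu)$ for all $\mu,\nu$.*

### 3.3 Approximation Problem

**Uniform accuracy.** We seek $\phi$ and $\rho$ such that

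$$|F(\mu_{\mathbf x})-\rho(\Phi(\mu_{\mathbf x}))|\le\tau\qquad\text{for all }N\ge1,\ \mathbf x\in\mathcal K^N. \tag{3}$$

Let $m^\star(D,\tau)$ be the least $m$ for which this is possible for every target with $L_F=1$. In this definition, both maps may depend on the target.

**Input-dependent accuracy.** We measure the complexity of an input by its $k$-median cost

$$Q_k(\mu)=\min_{S\subset\mathcal K,\ 1\le|S|\le k}\int\operatorname{dist}(x,S)\,d\mu(x),$$

which is $1$-Lipschitz for $W_1$. Empirical measures are dense in $\mathcal P(\mathcal K)$, so all error bounds below extend to every probability measure.

Logarithms are natural, and $\omega_D$ is the volume of the unit ball. We have $\omega_D^{-1/D}\ge\sqrt{D/(2\pi e)}$, and the ratio of the two sides tends to one.

## 4 Main Results

We first treat uniform accuracy and then accuracy that adapts to the input.

### 4.1 Latent Dimension at the Cohn–Elkies Rate

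Let $g(t)=(t+1)\log(t+1)-t\log t$, the entropy of the geometric law on $\{0,1,\dots\}$ with mean $t$. For $0<\delta<1/\sqrt2$, put

$$\mathcal E(\delta)=\frac12\,g\Big(\frac{1-\sin(\pi\delta^2)}{2\sin(\pi\delta^2)}\Big).$$

**Theorem 4.1.** *In each of the following cases, there is one encoder of the stated dimension such that every $F$ satisfying Assumption 1 has a decoder achieving (3).*

*(a) For every $\varepsilon>0$, there are $D_0$ and $\alpha>0$ such that, for all $D\ge D_0$ and $0<\tau\le\alpha L_F\sqrt D$,*

$$m\le\Big(\frac{1+\varepsilon}{2\pi}\cdot\frac{\sqrt D L_F}{\tau}\Big)^D .$$

*(b) For fixed $\delta\in(0,1/\sqrt2)$ and $\tau=\delta L_F\sqrt D/2$,*

$$m\le\exp\big(D\,\mathcal E(\delta)+o(D)\big).$$

*Both statements hold for the larger class of targets that are $L_F$-Lipschitz for $W_2$.*

For fixed $\tau$ and $L_F$, part (a) applies to all large $D$.

The proof represents each element by a positive operator of trace one. If two measures have nearly the same operator averages, a measurement built from the first and applied to the second gives a cheap transport plan. The operators can then be compressed to few coordinates without losing this plan. Appendix B contains the details.

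The next bound holds even when the encoder depends on the target.

**Proposition 4.2** (Packing lower bound). *If $\mathcal K$ contains $n$ points at mutual distances at least $d$, then $m^\star(D,\tau)+1\ge(1-2\tau/d)\,n$. In particular, for $D\ge2$,*

$$m^\star(D,\tau)+1\ge\frac1{4D}\Big(\frac1{\sqrt{8\pi e}}\cdot\frac{\sqrt D}\tau\Big)^D .$$

**Corollary 4.3** (Growth near the threshold). *Fix $s\in(0,1)$ and let $\tau=\sqrt{(1-s)D/8}$. Then*

$$\frac{s^2}2\le\liminf_{D\to\infty}\frac{\log m^\star}{D}\le\limsup_{D\to\infty}\frac{\log m^\star}{D}\le\Big(\frac{\pi^2}{16}+o_{s\to0}(1)\Big)s^2\log\frac1s .$$

*Every cover of $\mathcal K$ by balls of radius $\tau$ has at least $e^{D/32}$ members.*

Both statements are proved in Appendix D.

### 4.2 Adaptation to Each Input

**Theorem 4.4** (Adaptive latent dimension). *There is an absolute constant $c_0$ with the following property. For all integers $D\ge1$, $k\ge2$ and reals $C\ge1$, $0<\tau\le L_F$, there is an encoder with*

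$$m\le c_0\,D\,k^{1+6/C^2}\log^6(kDL_F/\tau)$$

*such that every $F$ satisfying Assumption 1 has a decoder with*

$$|F(\mu_{\mathbf x})-\rho(\Phi(\mu_{\mathbf x}))|\le c_0\,C\,L_F\,Q_k(\mu_{\mathbf x})+\tau\qquad\text{for all }N\ge1,\ \mathbf x\in\mathcal K^N .$$

The proof, in Appendix C, averages over projections to $\mathcal O(\log k)$ dimensions and compresses smoothed densities at each scale.

Suppose the elements of an input can be covered by at most $(A/r)^d$ balls of radius $r$, for every $r\le A$. Then $Q_k\le Ak^{-1/d}$. Taking $C=\sqrt{\log k}$ gives error $\mathcal O(\tau)$ with

$$m=\widetilde{\mathcal O}\big(D\,(AL_F/\tau)^d\big),$$

where the hidden constants and powers of logarithms depend only on $d$. One encoder and one decoder serve all such inputs.

The form of the exponent in Theorem 4.4 is necessary.

**Theorem 4.5** (Price of adaptation). *Fix $C\ge1$. Let $k$ be sufficiently large in terms of $C$, and let $D\ge25\log k$. Suppose one encoder admits, for every target with $L_F=1$, a decoder with error at most $CQ_k(\mu_{\mathbf x})+1$ on all inputs. Then $m\ge k^{1+10^{-5}/C^2}$.*

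### 4.3 Discussion

**Why a cover is unnecessary.** A histogram locates each element to within the target accuracy. A decoder needs only that measures with equal pooled features be close (Lemma A.1). Both constructions verify this weaker condition, using auxiliary objects that depend on the measures being compared. These objects never have to be stored in the features.

**Relation to sphere packing.** Suppose Theorem 4.1(a) holds with a constant $c$ in place of $1/(2\pi)$. Apply Proposition 4.2 with $2\tau=(1-1/D)d$ and let $d\to0$. This bounds the sphere-packing density in $\mathbb R^D$ by $(c\sqrt{2\pi e}+o(1))^D$. Our constant gives exactly the Cohn–Elkies rate, so any smaller constant would yield a packing bound exponentially stronger than that linear program. Zubrilina (2026) recently obtained such a packing bound. We do not know whether it has a counterpart for encoders.

## 5 Conclusion

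We have shown that the latent dimension for Wasserstein-stable targets lies below the covering number by at least the Cohn–Elkies factor. We have also shown that one encoder can adapt to the complexity of every input, with an optimal form of trade-off between size and approximation factor.

Three limitations remain. (i) The best constant in Theorem 4.1(a) is only located between $1/\sqrt{8\pi e}$ and $1/(2\pi)$, and $D_0$ is not made explicit. (ii) Theorem 4.5 concerns target-independent encoders. (iii) Our results concern representation, and do not bound the cost of computing or learning the two maps.

# Appendix

By rescaling the target, we take $L_F=1$ throughout.

## A Common Tools

**Lemma A.1** (Decoder). *Let $F,e:\mathcal P(\mathcal K)\to\mathbb R$ be continuous. Suppose that $\Phi(\mu)=\Phi(\nu)$ implies $F(\mu)-F(\nu)<e(\mu)+e(\nu)$. Then some decoder satisfies $|F(\mu)-\rho(\Phi(\mu))|\le e(\mu)$ for all $\mu$.*

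*Proof.* The pairs with $F(\mu)-F(\nu)\ge e(\mu)+e(\nu)$ form a compact set on which $|\Phi(\mu)-\Phi(\nu)|>0$. Hence, for a sufficiently large $\lambda$, all pairs satisfy

$$F(\mu)-e(\mu)\le F(\nu)+e(\nu)+\lambda|\Phi(\mu)-\Phi(\nu)|.$$

Set $\rho(z)=\min_\nu\{F(\nu)+e(\nu)+\lambda|z-\Phi(\nu)|\}$, which is Lipschitz. The display bounds $\rho(\Phi(\mu))$ from below, and the choice $\nu=\mu$ bounds it from above. □

The next lemma is the soft-histogram argument of Chen & Wang (2023) and Anonymous (2026).

**Lemma A.2** (Discretization). *Let $G$ be a finite subset of a compact set $E\subset\mathbb R^D$, with $\operatorname{dist}(x,G)<\eta$ on $E$. For every $\phi_0:G\to\mathbb R^m$, there is a continuous $\phi:E\to\mathbb R^m$ such that each $\mu\in\mathcal P(E)$ has a $\mu^G\in\mathcal P(G)$ with $\int\phi\,d\mu=\int\phi_0\,d\mu^G$ and $W_2(\mu,\mu^G)\le\eta$.*

*Proof.* Normalize the functions $(\eta-|x-y|)_+$, $y\in G$, to a partition of unity $\psi_y$. Put $\phi=\sum_y\psi_y\phi_0(y)$ and $\mu^G(\{y\})=\int\psi_y\,d\mu$. Sending $x$ to $y$ with probability $\psi_y(x)$ moves no point farther than $\eta$. □

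**Lemma A.3** (Compression; Carl & Pajor, 1988). *Let $v_1,\dots,v_n$ lie in the unit ball of a real Hilbert space, and let $m\ge1$. There is a linear map $A$ from their span to $\mathbb R^m$ such that, for an absolute constant $c$,*

$$\sum_ja_jAv_j=0\quad\Longrightarrow\quad\Big\|\sum_ja_jv_j\Big\|\le c\sqrt{\frac{\log(2n)}m}\,\sum_j|a_j| .$$

This is also the $M^*$ bound (Vershynin, 2018, Sec. 9.4) applied to $\operatorname{conv}\{\pm v_j\}$, whose Gaussian width is at most $\sqrt{2\log(2n)}$.

## B Proof of the Uniform Latent-Dimension Result

We first work on the ball $\mathcal B=\{x\in\mathbb R^D:|x|^2\le D\}$. Sec. B.1 defines the operators and bounds a transport cost. Sec. B.2 truncates the operators, Sec. B.3 builds the encoder, and Sec. B.4 chooses the parameters. Sec. B.5 returns to the cube.

### B.1 Operator Representation and Transport Cost

Fix $r\ge1$, a positive semidefinite $r\times r$ matrix $\Gamma$, and $b\in\mathbb R^r$ such that $\Gamma'=\Gamma+bb^\top$ is positive definite. These data do not depend on $D$. With $h(t)=g\big((\sqrt{1+t}-1)/2\big)$, define

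$$H=\big(\Gamma'(I+\Gamma')\big)^{1/2},\qquad s=b^\top H^{-1}b,\qquad\chi=\operatorname{tr}h(\Gamma')-\operatorname{tr}h(\Gamma)\ge0 .$$

Let $\mathcal H$ be the real space $L^2(\mathbb R^{D\times r})$. Its variable $q$ has rows $q_1,\dots,q_D\in\mathbb R^r$. For $z\in\mathbb R^{D\times r}$, consider the unit vector

$$\varphi_z(q)=(2\pi)^{-Dr/4}e^{-|q-z|^2/4}.$$

For $x\in\mathcal B$, let $Z_x$ have independent rows with laws $\mathcal N(x_ib,\Gamma)$, and set

$$\sigma_x=\mathbb E\,[\varphi_{Z_x}\otimes\varphi_{Z_x}].$$

This is a positive operator on $\mathcal H$ of trace one. We write $\|\cdot\|_{\rm tr}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm op}$ for the trace, Hilbert–Schmidt and operator norms.

**Lemma B.1** (Self-coupling). *For every finitely supported $\mu\in\mathcal P(\mathcal B)$, there are positive operators $M_x$, $x\in\operatorname{supp}\mu$, with $\sum_xM_x=I$, such that $\gamma(x,y)=\mu_y\operatorname{tr}(M_x\sigma_y)$ couples $\mu$ with itself and*

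$$\sum_{x,y}|x-y|^2\gamma(x,y)\le2(1-s)D .$$

*Proof.* **Step 1: define the measurement.** Let $R=(\sum_x\mu_x\sigma_x)^{1/2}$. Since $\mu_x\sigma_x\preceq R^2$, the form $(Rf,Rf')\mapsto\mu_x\langle f,\sigma_xf'\rangle$ is well defined and bounded. It defines a positive operator $M_x$ on the closure of the range of $R$. On $\ker R$, set $M_x=\mu_xI$. Then

$$\sum_xM_x=I,\qquad RM_xR=\mu_x\sigma_x .$$

This is the pretty good measurement. The function $\gamma(x,y)=\operatorname{tr}(M_xRM_yR)$ is nonnegative and symmetric, with marginals $\mu$. Put $T_i=\sum_xx_iM_x$ and $S=\frac1D\sum_x\mu_x|x|^2\le1$. Then

$$\frac1{2D}\sum_{x,y}|x-y|^2\gamma(x,y)=S-\frac1D\sum_i\operatorname{tr}(T_iRT_iR). \tag{4}$$

**Step 2: compute moments of the kernel of $R$.** The operator $R$ has a symmetric kernel $R(q,q')$ with $\iint R^2=1$. Let $Z=Z_x$ with $x\sim\mu$, and define $Vf=\mathbb E[f\varphi_Z]$ for square-integrable random variables $f$. Then $VV^*=R^2$. The polar decomposition gives a partial isometry $U$ with $R=VU^*$ and $VU^*U=V$.

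Let $A$ be a directional derivative or multiplication by a linear form. Then $AVf=\mathbb E[fA\varphi_Z]$, so $AR$ is Hilbert–Schmidt and

$$\|AR\|_{\rm HS}^2=\|AV\|_{\rm HS}^2=\mathbb E\|A\varphi_Z\|^2 .$$

Thus $R^2$ has finite second moments and the kernel $R$ has square-integrable first derivatives. For $w\in\mathbb R^r$, we obtain

$$\Sigma:=\frac1D\sum_i\iint q_iq_i^\top R(q,q')^2=I+\Gamma+Sbb^\top,\qquad\|2w\cdot\nabla_{q_i}R\|_{L^2}^2=|w|^2 .$$

Define also the symmetric matrix $X=\frac1D\sum_i\iint q_iq_i'^\top R(q,q')^2$.

**Step 3: bound $X$.** This step is a matrix analogue of the uncertainty relation of Luo (2005). For $w,w'\in\mathbb R^r$,

$$0\le\frac1D\sum_i\big\|(w\cdot q_i+w'\cdot q_i'+2w\cdot\nabla_{q_i})R\big\|_{L^2}^2=w^\top(\Sigma-I)w+2w^\top Xw'+w'^\top\Sigma w' .$$

Indeed, integration by parts shows that the cross term containing the derivative is $-2|w|^2$. Add $(1-S)(b\cdot(w+w'))^2\ge0$, and put $X'=X+(1-S)bb^\top$ and $J=I+\Gamma'$. This gives

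$$w^\top\Gamma'w+2w^\top X'w'+w'^\top Jw'\ge0 .$$

Taking $w'=-J^{-1}X'w$ yields $X'J^{-1}X'\preceq\Gamma'$. So $Y=J^{-1/2}X'J^{-1/2}$ satisfies $Y^2\preceq\Gamma'J^{-1}$. As in Ando (1979), operator monotonicity of the square root gives $Y\preceq(Y^2)^{1/2}\preceq(\Gamma'J^{-1})^{1/2}$. Equivalently,

$$X+(1-S)bb^\top\preceq H. \tag{5}$$

**Step 4: bound the cost.** Let $u=H^{-1}b$ and $A_i=T_i-u\cdot q_i$, where the second term acts by multiplication. Let $(\lambda_k,e_k)$ be the eigenpairs of $R$ with $\lambda_k>0$. Since $A_i$ is symmetric and $A_iR$ is Hilbert–Schmidt,

$$\operatorname{tr}(A_iRA_iR)=\sum_{k,l}\lambda_k\lambda_l\langle e_k,A_ie_l\rangle^2\ge0 .$$

The mixed term in this expression is

$$\operatorname{tr}\big((u\cdot q_i)RT_iR\big)=\sum_x\mu_xx_i\operatorname{tr}\big((u\cdot q_i)\sigma_x\big)=s\sum_x\mu_xx_i^2 .$$

Expanding, averaging over $i$ and using (5), we find

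$$\frac1D\sum_i\operatorname{tr}(T_iRT_iR)\ge2Ss-u^\top Xu\ge2Ss-s+(1-S)s^2 .$$

Hence (4) is at most $S(1-s)^2+s(1-s)\le1-s$. □

### B.2 Truncation

We use the typical-subspace method of quantum information theory (see Winter, 1999).

**Lemma B.2** (Truncation). *Fix $\varepsilon>0$. For all large $D$, there are an orthogonal projection $\Pi$ and operators $\widetilde\sigma_y=\Pi\widetilde\sigma_y$ such that, for every $y\in\mathcal B$,*

$$\|\sigma_y-\widetilde\sigma_y\|_{\rm tr}\le\varepsilon,\qquad\operatorname{rank}(\Pi)\,\|\widetilde\sigma_y\|_{\rm HS}^2\le e^{D(\chi+\varepsilon)} .$$

*Proof.* Rotations of $\mathbb R^r$ act unitarily on $\mathcal H$ and preserve the family $\{\varphi_z\}$. We may therefore choose a convenient orthonormal basis of $\mathbb R^r$ in each step.

**Step 1: one variable.** Let $\xi\sim\mathcal N(0,t)$ and $v=\sqrt{1+t}$. On $L^2(\mathbb R)$, Gaussian integration and Mehler's formula give the kernel of $\mathbb E[\varphi_\xi\otimes\varphi_\xi]$ as

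$$\frac1{v\sqrt{2\pi}}\exp\Big(-\frac{(q+q')^2}{8v^2}-\frac{(q-q')^2}8\Big)=\sum_{k\ge0}(1-\lambda)\lambda^k\,\psi_k^v(q)\psi_k^v(q'),\qquad\lambda=\frac{v-1}{v+1}.$$

Here $(\psi_k^v)$ is the orthonormal Hermite basis satisfying $O_v\psi_k^v=(2k+1)\psi_k^v$, where $O_v=-2v\partial_q^2+q^2/(2v)$. The eigenvalues $(1-\lambda)\lambda^k$ form a geometric law of entropy $h(t)$. We also record that

$$\langle\varphi_z,O_v\varphi_z\rangle=\frac v2+\frac{1+z^2}{2v}. \tag{6}$$

**Step 2: delete large eigenvalues.** Diagonalize $\Gamma$. Then $\sigma_0$ is a tensor product of the operators in Step 1. Its eigenvalues form the $D$-fold product of a law with entropy $\operatorname{tr}h(\Gamma)$. Every $\sigma_y$ is a translate of $\sigma_0$ and has the same eigenvalues.

By the weak law of large numbers, the eigenvalues exceeding $e^{-D(\operatorname{tr}h(\Gamma)-\varepsilon/2)}$ have total mass $o(1)$. Deleting them gives operators $\sigma_y'$ with, uniformly in $y$,

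$$\|\sigma_y-\sigma'_y\|_{\rm tr}=o(1),\qquad\|\sigma_y'\|_{\rm HS}^2\le e^{-D(\operatorname{tr}h(\Gamma)-\varepsilon/2)} . \tag{7}$$

**Step 3: find a common subspace.** Now diagonalize $\Gamma'$, with eigenvalues $t_j$. Put $v_j=\sqrt{1+t_j}$ and $n_j=(v_j-1)/2$. For $\beta>0$, let $\Pi$ project onto the span of the products $\prod_{i,j}\psi^{v_j}_{k_{ij}}(q_{ij})$ with

$$\sum_ik_{ij}\le D(n_j+\beta)\qquad(j=1,\dots,r).$$

Since $\binom{D+k}k\le e^{Dg(k/D)}$, a small fixed $\beta$ gives

$$\operatorname{rank}\Pi\le e^{D(\operatorname{tr}h(\Gamma')+\varepsilon/2)}. \tag{8}$$

The diagonal of $\sigma_y$ in this product basis is a probability law on arrays $(k_{ij})$. Its rows are independent because those of $Z_y$ are. We have $\frac1D\sum_i\mathbb E(Z_y)_{ij}^2\le\Gamma_{jj}+b_j^2=t_j$, so (6) yields $\mathbb E\sum_ik_{ij}\le Dn_j$.

To bound the variance, write $a=y_ib_j$, $v=v_j$ and $\xi\sim\mathcal N(0,\Gamma_{jj})$. Translating by $a$ gives

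$$\operatorname{Var}(2k_{ij}+1)\le\mathbb E\Big\|\Big(O_v-\frac{a^2}{2v}\Big)\varphi_{a+\xi}\Big\|^2=\mathbb E\Big\|\Big(O_v+\frac{aq}v\Big)\varphi_\xi\Big\|^2\le c(1+y_i^2),$$

where $c$ depends only on $\Gamma$ and $b$. Thus $\operatorname{Var}(\sum_ik_{ij})=\mathcal O(D)$. Chebyshev's inequality gives $\operatorname{tr}((I-\Pi)\sigma_y)=\mathcal O(1/D)$, uniformly on $\mathcal B$.

**Step 4: combine.** Set $\widetilde\sigma_y=\Pi\sigma_y'$. By Cauchy–Schwarz,

$$\|(I-\Pi)\sigma_y\|_{\rm tr}\le\|(I-\Pi)\sigma_y^{1/2}\|_{\rm HS}\,\|\sigma_y^{1/2}\|_{\rm HS}=\mathcal O(D^{-1/2}).$$

The claims follow from (7) and (8). □

### B.3 Encoder Construction

**Lemma B.3** (Encoder on a ball). *Fix $\varepsilon\in(0,1)$. For all large $D$, there is an encoder on $\mathcal B$ with $m\le e^{D(\chi+2\varepsilon)}$ such that $\Phi(\mu)=\Phi(\nu)$ implies*

$$W_2(\mu,\nu)\le\sqrt D\,\big(\sqrt{2(1-s)+16\varepsilon}+\sqrt{8\varepsilon}+2\varepsilon\big).$$

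*Proof.* **Step 1: compress.** Let $G$ be a maximal $\varepsilon\sqrt D$-separated subset of $\mathcal B$, so that $|G|\le(3/\varepsilon)^D$. An operator $B=\Pi B$ satisfies $\|B\|_{\rm tr}\le\sqrt{\operatorname{rank}\Pi}\,\|B\|_{\rm HS}$. Lemmas A.3 and B.2 therefore give a linear map $A$ into $\mathbb R^{m_0}$, with $m_0=\mathcal O_\varepsilon(D^3e^{D(\chi+\varepsilon)})$, such that

$$\sum_{y\in G}a_yA\widetilde\sigma_y=0\quad\Longrightarrow\quad\Big\|\sum_ya_y\widetilde\sigma_y\Big\|_{\rm tr}\le\frac\varepsilon D\sum_y|a_y| . \tag{9}$$

Define $\phi_0(y)=(1,y_1,\dots,y_D,|y|^2)\otimes A\widetilde\sigma_y$. Its dimension $(D+2)m_0$ obeys the stated bound for large $D$. Extend it by Lemma A.2, which accounts for the term $2\varepsilon\sqrt D$. It remains to treat $\mu,\nu\in\mathcal P(G)$ with equal $\phi_0$-averages.

**Step 2: apply the measurement of $\mu$ to $\nu$.** Take $M_x$ and $T_i$ from Lemma B.1 for $\mu$. Put

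$$\gamma'(x,y)=\nu_y\operatorname{tr}(M_x\sigma_y),\qquad C_y=\sum_x|x-y|^2M_x=T_0-2\sum_iy_iT_i+|y|^2I,$$

where $T_0=\sum_x|x|^2M_x$. The operator norms of $C_y$, $T_0$ and $T_i$ are at most $4D$, $D$ and $\sqrt D$, respectively.

Let $\zeta=\nu-\mu$. The quadratic costs of $\gamma'$ and $\gamma$ differ by $\sum_y\zeta_y\operatorname{tr}(C_y\sigma_y)$. Replacing $\sigma_y$ by $\widetilde\sigma_y$ changes this sum by at most $8\varepsilon D$. Since the features agree, (9) applies with $a_y$ equal to $\zeta_y$, $\zeta_yy_i$ or $\zeta_y|y|^2$. Hence

$$\Big|\sum_y\zeta_y\operatorname{tr}(C_y\widetilde\sigma_y)\Big|\le\frac\varepsilon D\sum_y|\zeta_y|\Big(D+2\sqrt D\sum_i|y_i|+|y|^2\Big)\le8\varepsilon D .$$

So $\gamma'$ has cost at most $(2(1-s)+16\varepsilon)D$.

**Step 3: correct the first marginal.** The second marginal of $\gamma'$ is $\nu$. Its first marginal $\mu'$ satisfies $\mu_x'-\mu_x=\operatorname{tr}(M_x\sum_y\zeta_y\sigma_y)$. Because the $M_x$ are positive and sum to $I$,

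$$\sum_x|\mu'_x-\mu_x|\le\Big\|\sum_y\zeta_y\sigma_y\Big\|_{\rm tr}\le2\varepsilon+\frac{2\varepsilon}D\le4\varepsilon .$$

Thus $\mu$ is turned into $\mu'$ by moving mass at most $2\varepsilon$ over distance at most $2\sqrt D$. This gives $W_2(\mu,\mu')^2\le8\varepsilon D$, and the triangle inequality finishes the proof. □

### B.4 Choice of Parameters

**Lemma B.4.** *For each $\kappa>0$, there are choices of $(\Gamma,b)$ such that $s\to\frac2\pi\arctan\sqrt\kappa$ and $\chi\to\frac12h(\kappa)$ as $r\to\infty$.*

*Proof.* Define $\Gamma$ and $b$ by

$$w^\top\Gamma w=\frac\kappa4\sum_{j=1}^{r-1}(w_{j+1}-w_j)^2,\qquad b=\sqrt{\kappa/2}\;e_1 .$$

Both $\Gamma$ and $\Gamma'$ act by $w_j\mapsto\frac\kappa4(2w_j-w_{j-1}-w_{j+1})$ with $w_{r+1}=w_r$. The left boundary condition is $w_0=w_1$ for $\Gamma$ and $w_0=-w_1$ for $\Gamma'$.

For $0\le k<r$, put $\theta_k=\pi k/(2r)$ and $\theta_k'=\theta_k+\pi/(4r)$. Then $\Gamma$ has eigenvectors $(\cos((2j-1)\theta_k))_j$ with eigenvalues $\kappa\sin^2\theta_k$. The matrix $\Gamma'$ has unit eigenvectors $\sqrt{2/r}\,(\sin((2j-1)\theta_k'))_j$ with eigenvalues $t_k=\kappa\sin^2\theta_k'>0$. The squared component of $b$ along the $k$-th of these is $t_k/r$. Hence

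$$s=\frac1r\sum_k\sqrt{\frac{t_k}{1+t_k}}\ \longrightarrow\ \frac2\pi\int_0^{\pi/2}\frac{\sqrt\kappa\sin\theta}{\sqrt{1+\kappa\sin^2\theta}}\,d\theta=\frac2\pi\arctan\sqrt\kappa .$$

The function $f(\theta)=h(\kappa\sin^2\theta)$ is $C^1$ on $[0,\pi/2]$, since $f'(\theta)=\mathcal O(\theta\log(1/\theta))$ near zero. By the mean value theorem, $\chi=\sum_k(f(\theta_k')-f(\theta_k))$ is half of a Riemann sum for $\int_0^{\pi/2}f'=h(\kappa)$. □

### B.5 Proof of Theorem 4.1

*Proof.* **Step 1: one ball.** At $\kappa=\cot^2(\pi\delta^2)$, the limits in Lemma B.4 are $1-2\delta^2$ and $\mathcal E(\delta)$. Take $\kappa$ slightly larger, then $r$ large, and then $\varepsilon$ small in Lemma B.3. After rescaling, every closed ball of radius $a$ has an encoder of dimension

$$m_1\le e^{D\mathcal E(\delta)+o(D)}$$

for which equal features imply $W_2<2\delta a$. The bound on $m_1$ does not depend on $a$.

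The cube lies in a ball of radius $\sqrt D/2$. Lemma A.1 with $e\equiv\tau$ now proves (b) for $W_2$-Lipschitz targets, and hence under Assumption 1.

**Step 2: cover the cube by large balls.** For (a), fix a small $\delta$, and let $\alpha=\delta^2$ and $a=\tau/\delta\le\delta\sqrt D$. Write $B_a$ for the ball of radius $a$ about the origin.

Rogers & Zong (1997) show that a convex body $K\subset\mathbb R^D$, $D\ge3$, can be covered by at most $\Theta_D\operatorname{vol}(K-B)/\operatorname{vol}(B)$ translates of a convex body $B$. Here $\Theta_D=D\log D+D\log\log D+5D$. With $w=\delta^{2/3}$,

$$\operatorname{vol}(\mathcal K+B_a)\le e^{a^2/w^2}\int_{\mathbb R^D}e^{-\operatorname{dist}(x,\mathcal K)^2/w^2}dx=e^{a^2/w^2}(1+\sqrt\pi w)^D\le e^{3\delta^{2/3}D}.$$

Thus $\mathcal K$ is covered by balls of radius $(1-\delta)a$ with centers $c_1,\dots,c_n$, where

$$n\le\frac{\Theta_D\,e^{3\delta^{2/3}D}}{\omega_D((1-\delta)a)^D}.$$

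**Step 3: join the local encoders.** Normalize the functions $(a-|x-c_\ell|)_+$ to a partition of unity $\psi_\ell$ on $\mathcal K$. Let $\phi_\ell$ be the encoder of Step 1 on $c_\ell+B_a$. Concatenate the maps $\psi_\ell\cdot(1,\phi_\ell)$, extended by zero. The result is continuous and has dimension $m=n(m_1+1)$.

Suppose $\Phi(\mu)=\Phi(\nu)$. Then $\psi_\ell\mu$ and $\psi_\ell\nu$ have equal masses. When this mass is positive, their normalizations have equal $\phi_\ell$-averages. Summing the corresponding couplings gives $W_2(\mu,\nu)<2\delta a=2\tau$, so Lemma A.1 supplies the decoder.

**Step 4: count the features.** Jensen's inequality gives $g(t)=\int_t^{t+1}(1+\log u)\,du\le1+\log(t+\frac12)$. Therefore $e^{\mathcal E(\delta)}\le\sqrt{e/(2\sin(\pi\delta^2))}$. Uniformly in $\tau\le\alpha\sqrt D$, as $D\to\infty$,

$$m^{1/D}\le(1+o(1))\,\frac{e^{3\delta^{2/3}}}{1-\delta}\cdot\frac\delta{\sqrt{4\pi\sin(\pi\delta^2)}}\cdot\frac{\sqrt D}\tau .$$

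The factor depending on $\delta$ tends to $1/(2\pi)$ as $\delta\to0$. Choosing $\delta$ and then $D_0$ proves (a). □

## C Proof of the Adaptive Latent-Dimension Result

Sec. C.1 reduces the problem to low-dimensional projections. Sec. C.2 controls these by Hilbert-space features, and Sec. C.3 compresses the features.

Let $n=\lceil12\log k\rceil$, and let $P$ be an $n\times D$ matrix with independent $\mathcal N(0,1/n)$ entries. We write $P\mu$ for the image of $\mu$ under $P$.

### C.1 Reduction of Dimension

**Lemma C.1** (Projection). *For all $\mu,\nu\in\mathcal P(\mathcal K)$,*

$$W_1(\mu,\nu)\le24\,\mathbb E\,W_1(P\mu,P\nu)+25\,Q_k(\mu).$$

*Proof.* We use standard estimates of Johnson–Lindenstrauss (1984) type:

$$\mathbb E|Py|\le|y|,\qquad\Pr(|Py|<|y|/2)\le(e^{3/4}/4)^{n/2}\le e^{-n/4}\le k^{-3}.$$

Given any $k^2$ vectors, with probability at least $1/2$ none is shortened by more than a factor of two.

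Let $S$ attain $Q_k(\mu)$. Let $\bar\mu$ and $\bar\nu$ be the images of $\mu$ and $\nu$ under a nearest-point map to $S$. Put $\ell=\int\operatorname{dist}(y,S)\,d\nu$ and $w=\mathbb EW_1(P\bar\mu,P\nu)$.

For each $y$, we have $\mathbb E\operatorname{dist}(Py,PS)\ge\frac14\operatorname{dist}(y,S)$. Since $P\bar\mu$ is supported on $PS$, it follows that $\ell\le4w$. Applying the probability bound to differences of points of $S$ gives

$$W_1(\bar\mu,\bar\nu)\le4\,\mathbb EW_1(P\bar\mu,P\bar\nu)\le4(w+\ell)\le20w .$$

Thus $W_1(\mu,\nu)\le Q_k(\mu)+24w$. Finally, $w\le\mathbb EW_1(P\mu,P\nu)+Q_k(\mu)$. □

### C.2 Multiscale Features

Let $u_r$ be the probability density on $\mathbb R^n$ proportional to $\min\{1,\,n(1-|z|/r)_+\}$, and let $V_r=\omega_nr^n$. The normalizing constant is at least $(1-1/n)^nV_r\ge V_r/4$. Therefore

$$\|\nabla u_r\|_{L^1}\le\frac{4n}r,\qquad\|\nabla u_r\|_{L^2}\le\frac{4n}{r\sqrt{V_r}} .$$

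For $x\in\mathcal K$, let $\Psi_r(x)$ be the function $(P,z)\mapsto r\sqrt{V_r}\,u_r(z-Px)$. We view it in the Hilbert space with squared norm $\mathbb E_P\int(\cdot)^2dz$. Then

$$\|\Psi_r(x)-\Psi_r(y)\|\le4n|x-y| . \tag{10}$$

Given $\eta\in(0,1)$, set $r_j=2^j\eta$, $J=\lceil\log_2(4nD^2/\eta^2)\rceil$ and $\Lambda=e\,k^{1+6/C^2}$.

**Lemma C.2** (Multiscale bound). *For $\mu,\nu\in\mathcal P(\mathcal K)$ and $\zeta=\mu-\nu$,*

$$\mathbb EW_1(P\mu,P\nu)\le3\eta+40\,C\,Q_k(\mu)+4\sqrt\Lambda\sum_{j=0}^J\Big\|\int\Psi_{r_j}\,d\zeta\Big\| .$$

*Proof.* **Step 1: telescope over scales.** For a signed measure of mass zero, let $\|\cdot\|_*$ be the supremum of its integrals against $1$-Lipschitz functions. By Kantorovich duality, $W_1(P\mu,P\nu)=\|P\zeta\|_*$.

Put $\zeta_j=P\zeta*u_{r_0}*\dots*u_{r_j}$ and $t_j=\|P\zeta*u_{r_j}\|_{L^1}$, so that $\|\zeta_j\|_{L^1}\le t_j$. Convolution with $u_r$ moves mass by at most $r$. Hence

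$$\|P\zeta-\zeta_0\|_*\le2\eta,\qquad\|\zeta_j-\zeta_{j+1}\|_*\le2r_jt_j .$$

The measure $\zeta_J$ is supported within distance $2r_J+\sqrt D\|P\|_{\rm HS}$ of the origin. The gradient bound gives $t_J\le4n\sqrt D\|P\|_{\rm HS}/r_J$. Thus

$$\|\zeta_J\|_*\le2r_Jt_J+4nD\|P\|_{\rm HS}^2/r_J .$$

Since $\mathbb E\|P\|_{\rm HS}^2=D$, the choice of $J$ yields

$$\mathbb EW_1(P\mu,P\nu)\le3\eta+2\sum_{j=0}^Jr_j\,\mathbb Et_j . \tag{11}$$

**Step 2: localize near the centers.** Let $S$ attain $Q_k(\mu)$, and put $a=C^{-2}+n^{-1}$. Let $\Omega_r$ be the union of the closed balls of radius $r\sqrt{1+a}$ about the points of $PS$. Its volume is at most $ke^{an/2}V_r\le\Lambda V_r$.

If $Z\sim u_r$, then $|Z|\le r$, and rotational symmetry gives $\mathbb E\langle Z,y\rangle^2\le r^2|y|^2/n$. The event $|Z+y|^2>r^2(1+a)$ forces $\langle Z,y\rangle>ar^2/4$ or $|y|^2>ar^2/2$. Using $na^2\ge4/C^2$ and $a\ge1/C^2$, its probability is at most

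$$\frac{16|y|^2}{na^2r^2}+\frac{2|y|^2}{ar^2}\le\frac{6C^2|y|^2}{r^2}.$$

Summing two geometric series gives

$$\sum_jr_j\min\{1,6C^2|y|^2/r_j^2\}\le4\sqrt6\,C|y|\le10C|y| .$$

Take $y=P(x-c(x))$, where $c(x)\in S$ is nearest to $x$. Averaging over $x\sim\mu$ and over $P$, we obtain

$$\sum_jr_j\,\mathbb E\,(P\mu*u_{r_j})(\Omega_{r_j}^c)\le10\,C\,Q_k(\mu). \tag{12}$$

**Step 3: pass from $L^1$ to $L^2$.** The function $P\zeta*u_{r_j}$ has integral zero, and its positive part is at most $P\mu*u_{r_j}$. Cauchy–Schwarz on $\Omega_{r_j}$ gives

$$t_j\le2\sqrt{\Lambda V_{r_j}}\,\|P\zeta*u_{r_j}\|_{L^2}+2(P\mu*u_{r_j})(\Omega_{r_j}^c).$$

By Jensen's inequality, $r_j\sqrt{V_{r_j}}\,\mathbb E\|P\zeta*u_{r_j}\|_{L^2}\le\|\int\Psi_{r_j}d\zeta\|$. Substitution into (11), together with (12), proves the lemma. □

### C.3 Proof of Theorem 4.4

*Proof.* We may assume $C\le k$. For larger $C$, use the encoder for $C=k$, noting that $k^{6/k^2}\le3$. Set $\eta=\tau/(3000C)$. Choose a grid $G\subset\mathcal K$ as in Lemma A.2, with $|G|\le(3\sqrt D/\eta)^D$.

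**Step 1: compress each scale.** By (10), the vectors

$$\frac{\Psi_{r_j}(x)-\Psi_{r_j}(y)}{4n|x-y|},\qquad x\ne y\in G,$$

lie in the unit ball. Lemma A.3 gives a map $A_j$ into $\mathbb R^{m_0}$, which we extend by zero on the orthogonal complement of their span. Define $\phi_0(x)=(A_j\Psi_{r_j}(x))_{j=0}^J$.

Suppose $\mu,\nu\in\mathcal P(G)$ have equal $\phi_0$-averages. An optimal coupling writes $\int\Psi_{r_j}d(\mu-\nu)$ as a nonnegative combination of the displayed vectors, with coefficients summing to $4nW_1(\mu,\nu)$. Therefore

$$\Big\|\int\Psi_{r_j}\,d(\mu-\nu)\Big\|\le4cn\sqrt{\frac{\log(2|G|^2)}{m_0}}\;W_1(\mu,\nu).$$

Choose $m_0=\mathcal O\big(\Lambda n^2(J+1)^2\log(2|G|^2)\big)$ so that the coefficient on the right is at most $1/(192\sqrt\Lambda(J+1))$.

**Step 2: absorb the error.** We argue as in null-space proofs in compressed sensing (Cohen et al., 2009). Lemmas C.1 and C.2 give

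$$W_1(\mu,\nu)\le72\eta+985\,C\,Q_k(\mu)+\tfrac12W_1(\mu,\nu).$$

Move the last term to the left, and extend $\phi_0$ by Lemma A.2. Any $\mu,\nu\in\mathcal P(\mathcal K)$ with equal features then satisfy

$$W_1(\mu,\nu)\le146\eta+1970\,C\,(Q_k(\mu)+\eta)<1970\,C\,Q_k(\mu)+\tau .$$

Lemma A.1 with $e(\mu)=1970\,C\,Q_k(\mu)+\tau$ supplies the decoder.

**Step 3: count the features.** Each of $n$, $J+1$ and $D^{-1}\log(2|G|^2)$ is $\mathcal O(\log(kD/\tau))$. Hence $m=(J+1)m_0=\mathcal O\big(Dk^{1+6/C^2}\log^6(kD/\tau)\big)$. □

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 4.2

*Proof.* Let $\nu$ be uniform on the $n$ points, and let $F=W_1(\cdot,\nu)$. Suppose $(\phi,\rho)$ achieves (3). By Carathéodory's theorem, some $\mu$ supported on at most $m+1$ of the points has $\Phi(\mu)=\Phi(\nu)$. All the mass of $\nu$ on the other points must travel at least $d$, so

$$2\tau\ge F(\mu)-F(\nu)\ge d\,\big(1-(m+1)/n\big).$$

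This is the first claim. A maximal $d$-separated set is a cover of radius $d$, so it has at least $(\sqrt{D/(2\pi e)}/d)^D$ points. Take $d=2\tau/(1-1/D)$ and use $(1-1/D)^D\ge1/4$. □

### D.2 Proof of Corollary 4.3

*Proof.* For the upper bound, apply Theorem 4.1(b) with $\delta^2=(1-s)/2$. The argument of $g$ is $(\sec(\pi s/2)-1)/2\sim\pi^2s^2/16$, and $g(t)\sim t\log(1/t)$ as $t\to0$.

For the lower bound, fix $0<s'<s$. Greedy selection and Hoeffding's inequality give at least $e^{s'^2D/2}$ vertices of the cube at mutual Hamming distances at least $(1-s')D/2$. Proposition 4.2 applies with $2\tau/d=\sqrt{(1-s)/(1-s')}<1$. Let $D\to\infty$ and then $s'\to s$.

For the covering bound, we may assume that the centers lie in $\mathcal K$. The squared distance from a center to a uniform random vertex is a sum of independent $[0,1]$-valued variables with total mean at least $D/4$. By Hoeffding's inequality, it is at most $D/8$ with probability at most $e^{-D/32}$. □

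### D.3 Proof of Theorem 4.5

*Proof.* We use the spectrum of the noise operator, as in lower bounds for locality-sensitive hashing (O'Donnell et al., 2014). Let $n=\lceil24\log k\rceil\le25\log k$, and regard $\{0,1\}^n$ as a subset of $\mathcal K$. Densities and norms refer to its uniform measure. Put $\epsilon=1/(100C)$ and $p=\epsilon^2$, and suppose that $m\le k^{1+p/10}$.

**Step 1: sample two mixtures.** Choose independent uniform vertices $a_1,\dots,a_k,a_1',\dots,a_k'$. Let $f$ be the density obtained by choosing a uniform $a_i$ and flipping each bit independently with probability $p$. Define $f'$ likewise from the $a_i'$. With probability at least $1-k^2e^{-n/8}\ge1-1/k$,

$$|a_i-a_j'|\ge\sqrt n/2\qquad\text{for all }i,j. \tag{13}$$

**Step 2: show that their features nearly agree.** Let $V$ be the span of $1$ and the coordinates of $\phi$ on $\{0,1\}^n$. Take an orthonormal basis $1,v_1,\dots,v_{m'}$ of $V$, where $m'\le m$. Let $\xi$ be the orthogonal projection of $f-f'$ onto $V$.

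The noise operator $T$ has eigenvalue $(1-2p)^t$ on Walsh characters of degree $t$. The number of characters of degree at most $n/400$ is at most $(400e)^{n/400}\le\sqrt k$. By independence and Bessel's inequality,

$$\mathbb E\|\xi\|_2^2=\frac2k\sum_{j=1}^{m'}\|Tv_j\|_2^2\le\frac2k\big(\sqrt k+m\,e^{-pn/100}\big)\le2k^{-1/2}+2k^{-p/10}.$$

For large $k$, some choice of vertices therefore satisfies both (13) and $\|\xi\|_1\le\epsilon$.

**Step 3: make the features equal.** The function $\xi$ has mean zero, so its positive and negative parts have a common mass $w\le\epsilon$. Let $\mu$ and $\nu$ have densities

$$\frac{f+\xi_-}{1+w}\qquad\text{and}\qquad\frac{f'+\xi_+}{1+w}.$$

Their difference is orthogonal to $V$, so $\Phi(\mu)=\Phi(\nu)$.

Each of these measures is within $W_1$-distance $\sqrt{pn}+\epsilon\sqrt n=2\epsilon\sqrt n$ of the empirical measure of its $k$ vertices. Hence $Q_k(\mu),Q_k(\nu)\le2\epsilon\sqrt n$, and (13) gives

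$$W_1(\mu,\nu)\ge(\tfrac12-4\epsilon)\sqrt n\ge0.46\sqrt n .$$

On the other hand, the assumed guarantee for $F=W_1(\cdot,\nu)$ gives $W_1(\mu,\nu)\le4C\epsilon\sqrt n+2=0.04\sqrt n+2$. This is a contradiction for large $k$. Since $p/10=10^{-5}/C^2$, the theorem follows. □
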